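# A threshold for the forcing terms of bi-level SQP and ADMM with non-unique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized SQP method d-SQP stops its inner ADMM iterations with an inexact Newton test. We determine, up to constant factors, how small its forcing terms may be when the multipliers are not unique. We assume that each subsystem on its own has linearly independent active constraints and a Hessian that is positive definite on the null space of its equality constraints. The threshold is $\chi\|F\|$, where $F$ is the KKT residual and $\chi$ measures how the Hessian of the Lagrangian varies over the optimal multipliers. Below the threshold, there are initial points arbitrarily close to a solution from which one SQP step needs $\Omega(\|F\|^{-2})$ ADMM iterations. Above it, small forcing terms give local convergence at the inexact Newton rates, and accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ ADMM iterations in total. Examples show that overly small forcing terms can prevent termination or repel the iterates from the minimizer of a strongly convex problem.

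## I. Introduction

Bi-level methods for decentralized optimization must decide how accurately to solve each inner problem. The d-SQP method of Stomberg, Engelmann and Faulwasser [1] applies the Alternating Direction Method of Multipliers (ADMM) to the Quadratic Programs (QPs) of Sequential Quadratic Programming (SQP). It stops ADMM once a relative residual falls below a forcing term $\eta^k$, as in inexact Newton methods [2]. By [1, Theorem 2], all sufficiently small forcing terms give local convergence, and forcing terms proportional to the residual give a q-quadratic rate. A q-linear rate for a fixed number of ADMM iterations is derived in [3].

Both results need strict complementarity and the Linear Independence Constraint Qualification (LICQ) for the whole network. The latter can fail although every subsystem is regular. This happens, for instance, when two neighbors impose the same active limit on their copies of a shared variable. The multipliers are then typically not unique.

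Centralized SQP converges q-quadratically if the multiplier is unique and second-order sufficiency holds [4], but it can slow down otherwise [5]. Stabilized SQP restores fast convergence by adding a dual regularization to the QP [5], [6], even without constraint qualifications [7]; see [8], [9] for recent developments. Inexact SQP steps under the Mangasarian–Fromovitz condition are studied in [10]. These results do not tell how long ADMM should run on the unmodified QP, which may be infeasible.

The closest work in spirit is by Rebjock and Boumal [11], who consider unconstrained problems with non-isolated minima. They show that exact trust-region steps can leave a neighborhood of a minimizer, whereas truncated conjugate gradients give any order below two. The idea that early termination regularizes a Newton step is thus known. Likewise, Hager [6] bounds the stabilization parameter from below by a multiple of the error.

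This paper makes three contributions. All of them assume regular subsystems (Assumption 1), a coupling matrix of full row rank, and an initialization that satisfies the coupling constraints.

First, we prove a lower bound for every problem with a positive *curvature gap* $\chi$. If $\eta^0\le C_1\chi\|F^0\|$, there are arbitrarily good initial points from which the first SQP step takes $\Omega(\|F^0\|^{-2})$ ADMM iterations. If the step ends at all, its length is bounded away from zero.

Second, we show that this threshold is tight up to a constant factor. For small forcing terms with $\eta^k\ge C\|F^k\|$ and $C>C_2\chi$, the local rates of [1] hold without network-wide LICQ, strict complementarity, or the decoupled inequalities of [1, Assumption 2]. We also bound the total number of ADMM iterations.

Third, we prove that no rule $\eta^k=\psi(\|F^k\|)$ with $\psi(t)=O(t)$ converges locally on this whole problem class. A tolerance that grows with the inner iteration counter does, and its rate is q-quadratic.

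Section II recalls d-SQP and defines $\chi$. Section III establishes the threshold. Section IV gives two examples.

*Notation:* Norms are Euclidean. We write $[a]_j$ for a component of a vector, $[a]_{\mathcal J}$ for a subvector, and $(x,y)$ for stacked vectors. The open ball of radius $r$ around $p$ is $\mathcal B_r(p)$.

## II. Problem statement and preliminaries

For subsystems $i\in\mathcal S=\{1,\dots,S\}$, consider the Nonlinear Program (NLP)

$$
\min_x\ \sum_{i\in\mathcal S}f_i(x_i)\quad\text{s.t.}\quad g_i(x_i)=0,\ \ h_i(x_i)\le0\ \ \forall i\in\mathcal S,\qquad\sum_{i\in\mathcal S}E_ix_i=c. \tag{1}
$$

All functions are three times continuously differentiable, and $E\doteq[E_1\ \cdots\ E_S]$ has full row rank. Let $f\doteq\sum_if_i$. We stack the subsystem constraints as $a\doteq(g,h)$ and their multipliers as $\pi\doteq(\nu,\mu)$. For $p\doteq(x,\pi,\lambda)$, the Lagrangian and the Karush–Kuhn–Tucker (KKT) residual are

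$$
\mathcal L(p)\doteq f(x)+\pi^\top a(x)+\lambda^\top(Ex-c),\qquad
F(p)\doteq\big(\nabla_x\mathcal L(p),\ g(x),\ \min(-h(x),\mu),\ Ex-c\big).
$$

Deleting the minimum block from $F$ gives $\tilde F$. Put $N(\pi)\doteq\{(0,u)\mid u\le0,\ \mu^\top u=0\}$ if $\mu\ge0$, and $N(\pi)\doteq\emptyset$ otherwise. The two middle blocks of $F$ vanish exactly if $a(x)\in N(\pi)$.

### A. Decentralized sequential quadratic programming

Let $p=p^k$ be an outer iterate with $Ex=c$. With $H\doteq\nabla^2_{xx}\mathcal L(p)$ and $A\doteq\nabla a(x)^\top$, define

$$
\phi(z)\doteq\tfrac12(z-x)^\top H(z-x)+\nabla f(x)^\top z,\qquad
\mathbb Z\doteq\{z\mid a(x)+A(z-x)\in N(0)\}.
$$

The SQP subproblem QP$(p)$ minimizes $\phi$ over $\mathbb Z$ subject to $Ez=c$. ADMM starts from $\bar z^0=x$ and $\gamma^0=E^\top\lambda$. For a fixed $\rho>0$, it iterates

$$
z^{l+1}=\operatorname*{argmin}_{z\in\mathbb Z}\ \phi(z)+\gamma^{l\top}z+\tfrac\rho2\|z-\bar z^l\|^2, \tag{2a}
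$$
$$
\bar z^{l+1}=\text{projection of }z^{l+1}\text{ onto }\{z\mid Ez=c\}, \tag{2b}
$$
$$
\gamma^{l+1}=\gamma^l+\rho(z^{l+1}-\bar z^{l+1}). \tag{2c}
$$

Step (2a) splits into one QP per subsystem and also returns a multiplier $\pi^{l+1}$. We have $\gamma^l=E^\top\lambda^l$ for a unique $\lambda^l$. Set

$$
q^l\doteq(\bar z^l,\pi^l,\lambda^l),\qquad R^l\doteq\tilde F(p)+\nabla\tilde F(p)^\top(q^l-p),\qquad F^k\doteq F(p^k).
$$

Unless $F^k=0$, in which case it stops, d-SQP takes $p^{k+1}=q^l$ for the first $l\ge1$ with

$$
\|R^l\|\le\eta^k\|F^k\|. \tag{3}
$$

We call this index $l_k$, and put $l_k=\infty$ if there is none.

**Remark 1 (Normalization of the forcing terms).** In [1], the right-hand side of (3) is $\tilde\eta^k\|\tilde F^k\|$. This is (3) with $\eta^k=\tilde\eta^k\|\tilde F^k\|/\|F^k\|\le\tilde\eta^k$. Hence the hypothesis $\eta^k\le C\|F^k\|$ of our lower bounds holds whenever $\tilde\eta^k\le C\|\tilde F^k\|$. The hypotheses of our convergence results refer to $\eta^k$. Without inequality constraints, the two coincide. □

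### B. Regular subsystems and the curvature gap

**Assumption 1 (Regular subsystems).** The point $p^\star$ is a KKT point of (1), and for all $i\in\mathcal S$:

i) the gradients of $g_i$ and of the active components of $h_i$ at $x_i^\star$ are linearly independent;

ii) $y^\top\nabla^2_{x_ix_i}\mathcal L(p^\star)\,y>0$ for all $y\ne0$ with $\nabla g_i(x_i^\star)^\top y=0$. □

Condition ii) is the second-order condition of [1]. Condition i) is its LICQ with the rows of $E$ removed.

Let $\mathcal P$ be the polyhedron of KKT points with primal part $x^\star$, and let $e(p)\doteq\operatorname{dist}(p,\mathcal P)$. Let $\mathcal D$ be the span of the differences $\pi-\pi'$ between points of $\mathcal P$, and let $P$ be the orthogonal projector onto $\mathcal D$.

**Definition 1 (Curvature gap).** With $[b(y)]_j\doteq\frac12y^\top\nabla^2[a]_j(x^\star)\,y$, set

$$
\omega(y)\doteq\|Pb(y)\|,\qquad\chi\doteq\max\{\omega(y)\mid Ey=0,\ \|y\|\le1\}.\qquad\square
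$$

Thus $\chi=0$ exactly if the quadratic form of $\nabla_{xx}^2\mathcal L(p)$ on $\ker E$ is the same for all $p\in\mathcal P$. This holds if the multipliers are unique or the constraints are affine. Example 1 below has $\chi>0$ because two subsystems write the same constraint in different ways.

In all proofs and lemmas we translate $x$ so that $x^\star=0$ and $c=0$. Stars denote evaluation at $p^\star$. The letter $K$ denotes positive constants that depend only on $\rho$, $p^\star$ and the data of QP$(p^\star)$, and it may change between occurrences. Neighborhoods and $O(\cdot)$ constants may depend on $\rho$ and the whole NLP, but not on the iterates.

Let $\mathcal J_0$ index the inequalities whose multiplier vanishes on all of $\mathcal P$, and let $\mathcal J_+$ index the other inequalities. In the relative interior of $\mathcal P$ we have $[\mu]_{\mathcal J_+}>0$. Subtracting the KKT conditions at two points of $\mathcal P$ gives

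$$
Pa^\star=0,\qquad PA^\star y=0\ \text{ if }Ey=0,\qquad Pu=0\ \text{ if }u\text{ is supported on }\mathcal J_0. \tag{4}
$$

We use two classical results.

- *Robinson's theorem* [12]: If $G$ is continuous, piecewise affine and has a zero, there is a $\kappa>0$ such that $\operatorname{dist}(p,G^{-1}(0))\le\kappa\|G(p)\|$ whenever $\|G(p)\|\le1/\kappa$.
- *Hoffman's bound* [13]: The distance to a nonempty polyhedron $\{u\mid Bu\le d\}$ is at most the constraint violation times a constant that depends only on $B$.

The next error bound is standard, cf. [14]. We prove it to track its constant.

**Lemma 1 (Error bound).** Under Assumption 1, $e(p)/K\le\|F(p)\|\le Ke(p)$ for all $p$ near $p^\star$. □

*Proof.* Let $F_\star$ be the KKT residual of QP$(p^\star)$, which is piecewise affine. This QP is strictly convex on its feasible set, so the zero set of $F_\star$ is $\mathcal P$. Robinson's theorem and Lipschitz continuity give the claim for $F_\star$. By Taylor's theorem, $F(p)-F_\star(p)=O(\|x\|\,\|p-p^\star\|)$. Since $\|x\|\le e(p)$, the claim for $F$ follows near $p^\star$ after doubling the constant. ∎

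## III. The threshold for the forcing terms

We show that the ADMM residual falls geometrically until it reaches a plateau of height proportional to $\omega(x)$. It cannot fall substantially further before the iterate has moved a fixed distance, while each iteration moves it by only $O(e(p)^2)$. In Lemmas 2–5, Assumption 1 holds, ADMM is applied at a point $p\notin\mathcal P$ with $Ex=0$, and $e\doteq e(p)$.

### A. Inner convergence

Let $M$ be the orthogonal projector onto $\ker E$. Define

$$
w(p)\doteq x+E^\top\lambda/\rho,\qquad w^l\doteq\bar z^l+\gamma^l/\rho,\qquad v^l\doteq w^l-w^{l-1}.
$$

Then $\bar z^l=Mw^l$ and $\gamma^l=\rho(I-M)w^l$. Moreover, (2) gives

$$
v^l=z^l-\bar z^{l-1},\qquad Mv^l=\bar z^l-\bar z^{l-1},\qquad(I-M)v^l=z^l-\bar z^l. \tag{5}
$$

As QP$(p)$ may have no solution, we work with approximate ones. We call $\hat q=(\hat z,\hat\pi,\hat\lambda)$ a *$\sigma$-KKT point* if $E\hat z=0$ and

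$$
\|\nabla\phi(\hat z)+A^\top\hat\pi+E^\top\hat\lambda\|\le\sigma,\qquad\operatorname{dist}\big(a(x)+A(\hat z-x),N(\hat\pi)\big)\le\sigma.
$$

By Taylor's theorem, every $\hat p\in\mathcal P$ near $p^\star$ is a $\sigma$-KKT point with

$$
\sigma=O(\|p-\hat p\|^2). \tag{6}
$$

**Lemma 2 (The ADMM map).** For $p$ near $p^\star$, iteration (2) is well defined and reads $w^{l+1}=T(w^l)$. Moreover, the following holds.

i) The sequence $\|v^l\|$ is nonincreasing. For all $\hat w$, $l\ge0$ and $m\ge1$,
$$\|v^{l+m}\|\le\|T(\hat w)-\hat w\|+\|w^l-\hat w\|/\sqrt m.$$

ii) Let $\hat q$ be a $\sigma$-KKT point near $p^\star$ with small $\sigma$. Then $\|T(w(\hat q))-w(\hat q)\|\le K\sigma$. If $w^{l-1}$ is near $w(p^\star)$, then also
$$\|(z^l,\pi^l)-(\hat z,\hat\pi)\|\le K\big(\sigma+\|w^{l-1}-w(\hat q)\|\big).$$

iii) For all $l\ge1$, we have $\|v^l\|/K\le\|R^l\|\le K\|v^l\|$, and $q^l$ is a $K\|v^l\|$-KKT point.

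iv) If $q^l$ is near $p^\star$, then $e(q^l)\le K\|v^l\|+O(\|\bar z^l-x\|\,\|q^l-p\|)$. □

*Proof.* We treat (a) the subsystem QPs, (b) nonexpansiveness, and (c) the residual.

(a) The iterate $w^l$ enters (2a) only through the linear term $\rho(I-2M)w^l$. Delete from (2a) the inequalities that are inactive at $x^\star$. For $p$ near $p^\star$, the remaining constraint gradients are independent, and $H$ is positive definite on $\ker\nabla g(x)^\top$. The reduced QP therefore has a unique primal-dual solution for every linear term and all constraint offsets.

This solution is continuous and piecewise affine in these data. Each piece is given by the inverse of one of finitely many KKT matrices, which are nonsingular at $p^\star$ and continuous in $p$. Hence the Lipschitz constant is at most $K$.

The pair $(\hat z,\hat\pi)$ solves the reduced QP at $w(\hat q)$ after the linear term and the offsets are changed by at most $\sigma$. Together with (5), this proves ii) for the reduced QP. Taking $\hat q=p^\star$ shows that its solution is near $(0,\pi^\star)$ if $w^{l-1}$ is near $w(p^\star)$. The deleted inequalities then hold strictly, which proves ii). In particular, $\mathbb Z\ne\emptyset$, so (2a) has a unique minimizer for every $w^l$.

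(b) This part is classical, cf. [15], [16]. Let $\Delta$ denote differences between ADMM steps from two points. Stationarity in (2a) gives

$$H\Delta z+A^\top\Delta\pi=\rho\big((2M-I)\Delta w-\Delta z\big).$$

We have $\Delta z^\top H\Delta z\ge0$ because $\nabla g(x)^\top\Delta z=0$, and $\Delta\pi^\top A\Delta z\ge0$ by complementarity. Since $\Delta T=\Delta z+(I-M)\Delta w$, it follows that

$$\Delta T^\top(\Delta w-\Delta T)=\Delta z^\top\big((2M-I)\Delta w-\Delta z\big)\ge0.$$

Equivalently, $\|\Delta T\|^2+\|\Delta w-\Delta T\|^2\le\|\Delta w\|^2$. Thus step lengths are nonincreasing along every orbit of $T$. If $\hat v^j$ are the steps of the orbit of $\hat w$, summation gives

$$\sum_{j=1}^m\|v^{l+j}-\hat v^j\|^2\le\|w^l-\hat w\|^2.$$

Choosing the smallest summand proves i).

(c) Put $d\doteq(I-M)v^l$. The optimality conditions of (2a) and (5) yield

$$R^l=-\big(Hd+\rho Mv^l,\ \nabla g(x)^\top d,\ 0\big).$$

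At $p=p^\star$, this linear function of $v^l$ is injective. Indeed, if it vanishes, then $\nabla g^{\star\top}d=0$, and multiplying the first block by $d^\top$ gives $d^\top H^\star d=0$. Assumption 1 ii) implies $d=0$, and then $Mv^l=0$. The norm equivalence in iii) follows by continuity in $p$.

Next, $a(x)+A(z^l-x)\in N(\pi^l)$ and $\|z^l-\bar z^l\|\le\|v^l\|$, so $q^l$ is a $K\|v^l\|$-KKT point. Taylor's theorem in the primal variable now bounds $\|F(q^l)\|$ by the right-hand side of iv). Lemma 1 completes the proof. ∎

By iii), the test (3) controls the linearized inequalities although it omits them. This is why we do not need [1, Assumption 2].

**Lemma 3 (Geometric phase).** There are constants $L\ge1$, $\theta\in(0,1)$ and $r_0>0$ such that, for $p$ near $p^\star$,

$$\|v^l\|\le L(\theta^le+e^2)\qquad\text{for all }l\ge1, \tag{7}$$
$$\|q^l-p\|\le L(e+le^2)\qquad\text{for }1\le l\le r_0/e^2. \tag{8}$$

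□

*Proof.* We derive (a) a recursion over blocks of $m$ iterations and then (b) solve it.

(a) Let $D_l\doteq\sum_{j=1}^l\|v^j\|$. Apply Lemma 2 ii) and (6) to the projection of $p$ onto $\mathcal P$. This gives $\|v^1\|\le L_1e$ for a constant $L_1$. Since $\bar z^l$ and $\lambda^l$ are linear in $w^l$, it also gives

$$\|q^l-p\|=O(e+D_l)\quad\text{as long as }D_l\text{ is small}. \tag{9}$$

Now let $\hat p$ be the projection of $q^l$ onto $\mathcal P$. Then $\|p-\hat p\|\le e+2\|q^l-p\|=O(e+D_l)$. Lemma 2 iv) gives

$$\|w^l-w(\hat p)\|\le K\|v^l\|+O\big((e+D_l)^2\big).$$

Apply Lemma 2 i), ii) and (6) with $\hat w=w(\hat p)$, and fix $m$ with $K/\sqrt m\le1/4$. For a constant $L_2$ and small $D_l$, we obtain

$$\|v^{l+m}\|\le\tfrac14\|v^l\|+L_2(e+D_l)^2. \tag{10}$$

(b) Put $L_3\doteq4L_2(1+2mL_1)^2$. Suppose $\|v^{1+im}\|\le2^{-i}L_1e$ for $i=0,\dots,j$, which is true for $j=0$. Monotonicity gives $D_{1+jm}\le2mL_1e$. If $\|v^{1+jm}\|>L_3e^2$, then (10) halves the step length, and the hypothesis extends to $j+1$. Otherwise, all later step lengths are at most $L_3e^2$.

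This proves (7). Summing (7) and using (9) gives (8) for small $r_0$, after enlarging $L$. ∎

### B. The residual plateau

The next two lemmas identify the $e^2$ term in (7). Both use the expansion

$$a(x)-Ax=a^\star-b(x)+O(\|x\|^3). \tag{11}$$

**Lemma 4 (Upper bound on the plateau).** For every $\tau>0$ there are a constant $L_\tau$ and a neighborhood of $p^\star$ in which

$$\|R^l\|\le K\omega(x)+\tau e^2\qquad\text{for all }l\ge L_\tau\ln(1/e).$$

Here $K$ does not depend on $\tau$. □

*Proof.* We (a) remove $Pb(x)$ from the constraints to obtain a solvable QP, (b) find a KKT point of that QP close to the ADMM iterate, and (c) use it in Lemma 2.

(a) By Lemma 3, some $l_0=O(\ln(1/e))$ satisfies $\|v^{l_0}\|=O(e^2)$ and $\|q^{l_0}-p\|=O(e)$. Let $\hat p=(0,\hat\pi,\hat\lambda)$ be the projection of $q^{l_0}$ onto $\mathcal P$. By Lemma 2 iv), $\|q^{l_0}-\hat p\|=O(e^2)$. Define

$$\alpha\doteq\nabla\phi(0)+A^\top\hat\pi+E^\top\hat\lambda,\qquad\beta\doteq-(I-P)b(x).$$

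Both are $O(e^2)$, the former by (6). With the inequalities inactive at $x^\star$ deleted, consider

$$\min_z\ \tfrac12z^\top H^\star z+(\nabla f^\star+\alpha)^\top z\quad\text{s.t.}\quad a^\star+\beta+A^\star z\in N(0),\quad Ez=0. \tag{12}$$

Suppose (12) were infeasible. Farkas' lemma then gives $(\delta,\delta_\lambda)$ with $A^{\star\top}\delta+E^\top\delta_\lambda=0$ and $\delta^\top\beta>0$, where $\delta$ is nonnegative on active inequalities and zero on inactive ones. Thus $p^\star+(0,\delta,\delta_\lambda)\in\mathcal P$, so $\delta\in\mathcal D$. This contradicts $P\beta=0$.

Hence (12) is feasible, and by Assumption 1 ii) it has a KKT point $q'=(z',\pi',\lambda')$. We give the deleted inequalities zero multipliers. Robinson's theorem for the KKT residual of (12) at $\alpha=0$, $\beta=0$ shows $e(q')=O(e^2)$. The deleted inequalities therefore hold strictly, and

$$u\doteq a^\star+\beta+A^\star z'\in N(\pi').$$

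(b) We first show that $u$ vanishes on $\mathcal J_+$. Fix a multiplier $\pi^\circ$ from the relative interior of $\mathcal P$, and let $\tilde\pi$ be the multiplier of the projection of $q'$ onto $\mathcal P$. By (4), $Pu=0$. Therefore

$$(\pi'+\pi^\circ-\tilde\pi)^\top u=\pi'^\top u=0.$$

The vector in parentheses equals $\pi^\circ+O(e^2)$, so it is positive on $\mathcal J_+$. On $\mathcal J_0$ it agrees with $\pi'$ and is nonnegative. As $u\in N(0)$, the claim follows.

Consequently, every solution $(\pi'',\lambda'')$ of

$$\mu''\ge0,\qquad[\mu'']_{\mathcal J_0}=[\mu']_{\mathcal J_0},\qquad A^{\star\top}\pi''+E^\top\lambda''=A^{\star\top}\pi'+E^\top\lambda'$$

is a multiplier of (12) at $z'$. The left-hand sides of the two equations are constant on $\mathcal P$, and $e(q')=O(e^2)$. Hence $(\hat\pi,\hat\lambda)$ violates this system by $O(e^2)$. By Hoffman's bound, we may choose $q'$ such that $\|q'-\hat p\|=O(e^2)$.

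(c) Subtracting the stationarity condition of (12), and using (11), gives

$$\nabla\phi(z')+A^\top\pi'+E^\top\lambda'=(H-H^\star)z'+(A-A^\star)^\top(\pi'-\hat\pi),$$
$$a(x)+A(z'-x)=u-Pb(x)+O(e^3).$$

Thus $q'$ is a $\sigma$-KKT point with $\sigma=\omega(x)+O(\|p-p^\star\|e^2)$. Since $\|w^{l_0}-w(q')\|=O(e^2)$, Lemma 2 i)–iii) yields

$$\|R^{l_0+m}\|\le K\omega(x)+O\big(\|p-p^\star\|+m^{-1/2}\big)e^2\qquad\text{for all }m\ge1.$$

The last term is at most $\tau e^2$ if the neighborhood is small and $m$ exceeds a constant depending on $\tau$. ∎

**Lemma 5 (Lower bound on the plateau).** Let $p^\circ$ be a point of the relative interior of $\mathcal P$ sufficiently close to $p^\star$. For every $\tau>0$ there is an $r>0$ such that

$$\omega(x)\le K\|R^l\|+\tau e^2$$

whenever $p\in\mathcal B_r(p^\circ)$, $l\ge1$ and $\|q^l-p\|\le r$. Here $K$ depends on neither $\tau$ nor $p^\circ$. □

*Proof.* For small $r$ we have $[\mu^l]_{\mathcal J_+}>0$. By complementarity in (2a), the vector $a(x)+A(z^l-x)$ is supported on $\mathcal J_0$. Applying $P$ and using (4) and (11), we obtain

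$$Pb(x)=PA(z^l-\bar z^l)+P(A-A^\star)\bar z^l+O(\|x\|^3).$$

Hence $\omega(x)\le K\|v^l\|+O(\|x\|\,\|\bar z^l\|+\|x\|^3)$. By Lemma 2 iv),

$$\|\bar z^l\|\le e(q^l)\le K\|v^l\|+O(r)\big(\|\bar z^l\|+\|x\|\big).$$

For small $r$, this gives $\|\bar z^l\|\le2K\|v^l\|+O(r)\|x\|$. Since $\|x\|\le\min(r,e)$, we arrive at

$$\omega(x)\le\big(K+O(r)\big)\|v^l\|+O(r)e^2.$$

Decreasing $r$ and applying Lemma 2 iii) proves the claim. ∎

### C. Lower bound and matching local convergence

We can now state the two main results. The constants $C_1,C_2>0$ in them depend only on $\rho$, $p^\star$ and the data of QP$(p^\star)$.

**Theorem 1 (Forcing terms below the threshold).** Let Assumption 1 hold and let $\chi>0$. For every $p^\circ$ in the relative interior of $\mathcal P$ and sufficiently close to $p^\star$, there is an $r>0$ with the following property. Suppose that $p^0\in\mathcal B_r(p^\circ)$ satisfies

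$$Ex^0=c,\qquad\omega(x^0-x^\star)\ge\tfrac12\chi\,e(p^0)^2>0, \tag{13}$$

and that $\eta^0\le C_1\chi\|F^0\|$. Then:

i) the first SQP step takes $l_0\ge r\|F^0\|^{-2}$ ADMM iterations;

ii) either $l_0=\infty$ or $\|p^1-p^0\|>r$.

Condition (13) holds on a nonempty cone with vertex $p^\circ$ that is open relative to $\{p\mid Ex=c\}$. □

*Proof.* Apply Lemma 5 with $\tau=\chi/4$ and call the resulting radius $r_1$. If $\|q^l-p^0\|\le r_1$, then (13) and Lemma 1 give

$$\|R^l\|\ge\frac{\chi\,e(p^0)^2}{4K}>C_1\chi\|F^0\|^2$$

for a suitable $C_1$. No such iterate passes the test (3). This proves ii) for all $r\le r_1$.

If $r\le r_1/(2L)$, then (8) gives $\|q^l-p^0\|\le r_1$ for all $l\le\min(r_0,r_1/(2L))/e(p^0)^2$. Lemma 1 yields i) after decreasing $r$.

Finally, let $y$ be a unit vector attaining the maximum in Definition 1. The function $\omega$ is continuous and homogeneous of degree two, and $e(p^\circ+td)\le t\|d\|$. Hence (13) holds at $p^\circ+td$ for all $t>0$ and all $d$ near $(y,0,0)$ whose primal part lies in $\ker E$. ∎

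Admissible points $p^\circ$ always exist, and $p^\circ=p^\star$ is one of them under strict complementarity. The cost in i) grows as the initial guess improves.

**Theorem 2 (Forcing terms above the threshold).** Let Assumption 1 hold. There is an $\bar\eta\in(0,1)$ such that, for every $C>C_2\chi$, the following holds with some $r>0$. Suppose $p^0\in\mathcal B_r(p^\star)$, $Ex^0=c$, and

$$C\|F^k\|\le\eta^k\le\bar\eta\qquad\text{for all }k.$$

Then every inner loop terminates, and:

i) the sequence $\{p^k\}$ converges q-linearly to a point of $\mathcal P$;

ii) the rate is q-superlinear if $\eta^k\to0$, and q-quadratic if $\eta^k=O(\|F^k\|)$;

iii) reaching $\|F^k\|\le\epsilon$ takes $O(\ln(1/\epsilon))$ ADMM iterations in total. □

*Proof.* We (a) bound the cost and length of one step, (b) deduce outer convergence by the usual argument for non-isolated solutions [17], and (c) add up the costs. Put $e_k\doteq e(p^k)$. Constants in $O(\cdot)$ may now depend on $C$.

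(a) We have $\omega(x^k)\le\chi e_k^2$. For $p^k$ near $p^\star$, Lemmas 1 and 4 therefore give a constant $C_2$ such that

$$\|R^l\|\le(C_2\chi+K\tau)\|F^k\|^2\qquad\text{for }l\ge L_\tau\ln(1/e_k).$$

Choose $\tau$ with $C_2\chi+K\tau\le C$. Then $l_k=O(\ln(1/e_k))$. For small $e_k$, (8) gives $\|p^{k+1}-p^k\|\le2Le_k$. Lemma 1 and Lemma 2 iii), iv) now yield

$$e_{k+1}\le K\eta^ke_k+O(e_k^2). \tag{14}$$

We also have $l_k=O(1+\ln(1/\eta^k))$. If $\eta^k\ge\sqrt{e_k}$, this follows from (7). Otherwise it follows from $\ln(1/e_k)\le2\ln(1/\eta^k)$.

(b) Choose $\bar\eta$ with $K\bar\eta\le1/(16L)$ in (14). In a small neighborhood of $p^\star$ we then have $e_{k+1}\le e_k/(8L)$. The step lengths sum to at most $4Le_0$, so for small $r$ the iterates stay in that neighborhood by induction. They converge to some $p^\infty\in\mathcal P$, and

$$e_k\le\|p^k-p^\infty\|\le4Le_k.$$

Thus $\|p^{k+1}-p^\infty\|\le\frac12\|p^k-p^\infty\|$, which proves i). Together with (14), the same inequalities prove ii).

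(c) Let $n$ be the first index with $\|F^n\|\le\epsilon$. By (b), $n=O(\ln(1/\epsilon))$. Since $\eta^k\ge C\|F^k\|$, (14) implies $\|F^{k+1}\|=O(\eta^k\|F^k\|)$. For $k\le n-2$, this gives

$$\ln(1/\eta^k)\le\ln\big(\|F^k\|/\|F^{k+1}\|\big)+O(1).$$

These bounds telescope to $O(\ln(1/\epsilon))$. The remaining step has $\eta^{n-1}\ge C\epsilon$. The bound on $l_k$ from (a) now proves iii). ∎

### D. Communication requirements and discussion

For consensus problems, each ADMM iteration requires one averaging step between neighbors [1]. Take $\eta^k=C\|F^k\|$. If $C>C_2\chi$, accuracy $\epsilon$ locally costs $O(\ln(1/\epsilon))$ averaging steps. If $C\le C_1\chi$, Theorem 1 with $\|F^0\|=2\epsilon$ shows a worst-case cost of $\Omega(\epsilon^{-2})$ in every neighborhood of $p^\star$.

In particular, under Assumption 1, the conclusions of Theorem 2 hold for every $C>0$ *if and only if* $\chi=0$. This condition is therefore the exact replacement for network-wide LICQ.

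The value of $\chi$ is not known in advance. It is not needed if the tolerance may grow during the inner loop.

**Corollary 1 (A test that does not need $\chi$).** Let Assumption 1 hold and replace (3) by

$$\|R^l\|\le\frac{l\,\|F^k\|^2}{1+\big|\ln\|F^k\|\big|}.$$

For all $p^0$ near $p^\star$ with $Ex^0=c$, d-SQP converges q-quadratically to a point of $\mathcal P$. Reaching $\|F^k\|\le\epsilon$ takes $O(\ln(1/\epsilon))$ ADMM iterations in total. □

*Proof.* Put $\ell_k\doteq1+|\ln\|F^k\||$. By (7) and Lemmas 1 and 2, there is a constant $B$ such that $\|R^l\|\le B\|F^k\|^2$ for $l\ge B\ell_k$. Hence $l_k\le(B+1)\ell_k$, and the accepted residual is at most $(B+1)\|F^k\|^2$.

The step bound and (14) thus hold with $\eta^k=(B+1)\|F^k\|$. Part (b) above gives q-quadratic convergence. The numbers $\ell_k$ then grow at least geometrically, so their sum over all $k$ with $\|F^k\|>\epsilon$ is $O(\ln(1/\epsilon))$. ∎

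## IV. Examples

Theorem 1 allows two outcomes: the inner loop never ends, or it ends with a long step. We show that both occur, and that long steps can drive the primal variables away from the minimizer.

**Example 1 (An inner loop that never ends).** For $\kappa>0$, consider two scalar subsystems:

$$\min\ \tfrac12x_1^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1=0,\qquad x_2+\kappa x_2^2=0,\qquad x_1-x_2=0.$$

The last constraint is the coupling. Assumption 1 holds at $p^\star=0$. The constants $C_1,C_2$ do not depend on $\kappa$, whereas $\chi=\kappa/\sqrt8$.

Start from $x^0=(t,t)$ with zero multipliers and small $t>0$. The linearized subsystem constraints force $z_1^l=0$ and $z_2^l=\kappa t^2/(1+2\kappa t)$ for all $l\ge1$. One component of $R^l$ equals $\bar z_1^l=z_2^l/2$, while $\|F^0\|^2=4t^2+O(t^3)$. If $C<\kappa/8$, $t$ is small and $\eta^0\le C\|F^0\|$, then $l_0=\infty$ for every $\rho$. □

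**Corollary 2 (Forcing rules for the whole class).** Let $\eta^k=\psi(\|F^k\|)$, where $\psi>0$ and $\psi(t)\to0$ as $t\to0$. The following are equivalent.

i) For every NLP and $p^\star$ satisfying Assumption 1, all inner loops terminate and d-SQP converges to a KKT point from every $p^0$ near $p^\star$ with $Ex^0=c$.

ii) $\psi(t)/t\to\infty$ as $t\to0$. □

*Proof.* Under ii), the bounds on $\eta^k$ in Theorem 2 hold near $p^\star$, where its proof keeps the iterates. This gives i). If ii) fails, then $\psi(t_n)\le Ct_n$ for some $C$ and some sequence $t_n\to0$. Take Example 1 with $\kappa>8C$. By continuity, for large $n$ it has an initial point with $\|F^0\|=t_n$, and there $l_0=\infty$. ∎

In Example 1, the QPs are infeasible. In the next construction, they are feasible and strongly convex.

**Proposition 1 (Repulsion on a convex problem).** For all $\rho>0$ and $C>0$, there are an NLP (1) and an $r>0$ with the following properties.

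i) The NLP has four subsystems, each with a strongly convex quadratic objective and one convex quadratic inequality. It has a strictly feasible point, and Assumption 1 holds at every KKT point.

ii) There are initial points with $Ex^0=c$, arbitrarily close to a KKT point, from which d-SQP with any forcing terms $0<\eta^k\le C\|F^k\|$ reaches an iterate with $\|x^k-x^\star\|>r$. Each SQP step until then takes $\Omega(\|F^k\|^{-2})$ ADMM iterations. □

*Proof.* We (a) define the problem, (b) compute one SQP step, (c) compose four steps, and (d) rescale. In (a)–(c), we assume $\eta^k\le C_0\|F^k\|$ for a small constant $C_0$.

(a) Take the matrices $B_j$ and vectors $u_j,\xi$ of Lemma 6 in the appendix. Choose $\zeta>0$ with $B_j\succ\zeta I$ for all $j$. For $x_i=(y_i,t_i)\in\mathbb R^4\times\mathbb R$, set

$$f_i(x_i)=\tfrac14\Big(t_i+\tfrac\zeta2\|x_i\|^2\Big),\qquad h_i(x_i)=\tfrac12y_i^\top(B_i-\zeta I)y_i-t_i,$$

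and couple the subsystems by $x_1=x_2=x_3=x_4$. Then $x^\star=0$, the optimal $\mu$ form the unit simplex, and i) holds. Let $p^{(j)}$ be the KKT point whose multiplier $\mu^{(j)}$ is the $j$th unit vector, with $j$ taken modulo four. Put $B(\mu)\doteq\zeta I+\sum_i\mu_i(B_i-\zeta I)$.

(b) Suppose the common value of the $y_i$ at $p^k$ is $sY$, where $s>0$, $\|Y-u_j\|\le\delta$ and $j\in\{1,\dots,4\}$. Suppose also that $\|p^k-p^{(j)}\|\le\Lambda s$. The constant $\Lambda\ge2$ is fixed below. We take $\delta$, $\Lambda s$ and $C_0\Lambda^2$ small, and the $O(\cdot)$ constants below do not depend on $\Lambda$.

The QP is feasible and strongly convex. Its KKT point gives a fixed point of $T$, so ADMM terminates by Lemma 2 i), iii), applied at $p^{(j)}$. The output is a $\sigma$-KKT point with $\sigma=O(C_0\Lambda^2s^2)$. Write its common primal value as $(sY^+,s^2Z)$ and its inequality multiplier as $\mu^+\ge0$. Summing the stationarity conditions over the subsystems eliminates $\lambda$, and we obtain

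$$
\begin{aligned}
&B(\mu^+)Y+B(\mu^k)(Y^+-Y)=O(\sigma/s),\\
&\textstyle\sum_i\mu_i^+=1+\zeta s^2Z+O(\sigma),\\
&\tfrac12Y^\top(B_i-\zeta I)(2Y^+-Y)+O(\sigma/s^2)\le Z,\quad\text{with equality if }\mu_i^+>0.
\end{aligned}
\tag{15}
$$

Freeze the error terms. Then (15) is the KKT system of a strongly convex QP and determines $(Y^+,Z)$ uniquely.

To find its solution, impose equality for $i=j+1$ and set the other multipliers to zero. Consider the resulting linear system at $s=0$, $Y=u_j$, $\mu^k=\mu^{(j)}$ and zero errors. It is block triangular and nonsingular. By Lemma 6 i), its solution has $\mu^+=\mu^{(j+1)}$ and $Y^+=u_{j+1}$. By Lemma 6 ii), the other three inequalities are strict.

These properties persist under our smallness conditions, so this solution is the output of ADMM. Hence

$$Y^+=(I-B_j^{-1}B_{j+1})Y+O(\Lambda s),\qquad\mu^+=\mu^{(j+1)}+O(s^2),\qquad Z=O(1).$$

The stationarity conditions of the individual subsystems now give $\|p^{k+1}-p^{(j+1)}\|\le\Lambda's$, with $\Lambda'$ independent of $\Lambda$. We fix $\Lambda=\max(2,\Lambda')$ and then $C_0$.

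(c) Start with $j=1$ and $\|Y-u_1\|\le\delta'$. If $\delta'$ and $s$ are small, (b) applies four times with the same $s$. By Lemma 6, the product of the four matrices $I-B_j^{-1}B_{j+1}$ maps $u_1$ to $2u_1$ and vanishes on $\xi^\perp$. After four steps, the common value of the $y_i$ is therefore

$$s'\big(u_1+O(\Lambda s)\big),\qquad s'\doteq2s\,\frac{\xi^\top Y}{\xi^\top u_1}\ge\tfrac32s.$$

The hypotheses thus hold again with $s'$ in place of $s$, until the scale exceeds a fixed positive constant. This proves the escape from $p^{(1)}$ with all $y_i$ replaced by $su_1$, for every small $s>0$. Each step changes $\mu$ by at least one in norm. By (8) and Lemma 1, it takes $\Omega(\|F^k\|^{-2})$ iterations.

(d) Replace $f_i$ by $\kappa^{-2}f_i(\kappa\,\cdot)$ and $h_i$ by $\kappa^{-1}h_i(\kappa\,\cdot)$. For the same $\rho$ and $\eta^k$, this divides all primal-dual iterates and residuals by $\kappa$. Hence $C_0$ becomes $\kappa C_0$, and we choose $\kappa=C/C_0$. ∎

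On both examples, the test of Corollary 1 gives local q-quadratic convergence.

## V. Conclusion and outlook

If the subsystems are regular but the network is not, the forcing terms of d-SQP are limited from below. The limit is the curvature gap times the KKT residual, up to constant factors. It separates logarithmic total communication from a worst-case cost of $\Omega(\epsilon^{-2})$.

The results are local and use exact Hessians, a fixed ADMM penalty and the subsystem second-order condition of [1]. The behavior between the constants $C_1$ and $C_2$ remains open, as does the effect of adapting the penalty during the inner loop.

## Appendix

**Lemma 6 (A cycle of four Hessians).** Let $u_1,\dots,u_4$ be the unit vectors of $\mathbb R^4$, let $u_5\doteq2u_1$, and let $\xi\doteq(15,5,2,1)$. There are positive definite matrices $B_1,\dots,B_4$ with $B_1-B_2=\xi\xi^\top$ such that, with $B_5\doteq B_1$ and for $j=1,\dots,4$:

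i) $B_{j+1}u_j=B_j(u_j-u_{j+1})$;

ii) among the four matrices, $B_{j+1}$ is the unique minimizer of $u_j^\top B_i(u_j-2u_{j+1})$. □

*Proof.* For a large number $W$, take

$$
B_1=\begin{bmatrix}825&225&90&3\\225&75&30&15\\90&30&13&5\\3&15&5&16\end{bmatrix},\qquad
B_2=\begin{bmatrix}600&150&60&-12\\150&50&20&10\\60&20&9&3\\-12&10&3&15\end{bmatrix},
$$

$$
B_3=\begin{bmatrix}W&90&1&0\\90&30&11&7\\1&11&29&13\\0&7&13&6\end{bmatrix},\qquad
B_4=\begin{bmatrix}1&-150&1&5\\-150&W&4&-285\\1&4&16&7\\5&-285&7&26\end{bmatrix}.
$$

The identity $B_1-B_2=\xi\xi^\top$ and statement i) follow by comparing columns. The values in ii), with row $j$ and column $i$, are

$$
\begin{bmatrix}375&\mathbf{300}&W-180&301\\15&10&\mathbf 8&W-8\\3&3&3&\mathbf 2\\\mathbf 4&63&6&6\end{bmatrix}.
$$

It remains to check definiteness. The matrix $B_2-2\xi\xi^\top$ has a zero second row and column, and its remaining block has leading principal minors $150$, $150$, $36$. It is thus positive semidefinite with kernel spanned by $u_2$. Since $\xi^\top u_2\ne0$, both $B_2$ and $B_1$ are positive definite.

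Deleting the row and column containing $W$ leaves leading principal minors $30$, $749$, $5$ for $B_3$ and $1$, $15$, $11$ for $B_4$. By the Schur complement, both matrices are positive definite for large $W$. ∎
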